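\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathsf G}
\newcommand{\U}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rank-1 Friction Accelerates the Heavy Ball\\ on Redundant Parameterisations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
iKFAD and its factored variant R-iKFAD give each parameter its own friction, where Adam gives it its own learning rate. We determine what this buys for constant tensors and objectives $f(x)=\phi(Jx)$, where $J$ is a fixed matrix with orthonormal rows and $\phi$ ranges over all smooth strongly convex functions of condition number $\kappa$. Among tunings that converge from every initial state, the optimal number of steps needed to halve the error is $\Theta(\min\{\kappa,\sqrt\kappa/\chi\})$, with absolute constants. Here $\chi$ is an explicit measure of redundancy, positive exactly when the columns of $J$ contain two disjoint bases. In that case a friction tensor gives Polyak's heavy ball Nesterov's order $\sqrt\kappa$, while scalar momentum with any constant learning-rate tensor needs order $\kappa$. For randomly oriented $J$ and a weight matrix with an even number of rows, the transition occurs at twofold overparameterisation, and rank-1 friction attains it. When all rows have small leverage, momentum on a random fraction of them suffices, also with stochastic gradients. Redrawing the rows extends the speed-up to strongly convex objectives whose curvature is bounded by a fixed matrix with small row blocks. On an explicit family of sufficiently wide parameterisations, R-iKFAD's own feedback law produces an accelerating tensor.
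\end{abstract}

\section{Introduction}

Adam~\cite{adam} and its memory-efficient relative Adafactor~\cite{adafactor} rescale the position update of a momentum method, entry by entry. iKFAD~\cite{ikfad} varies the damping from entry to entry instead. Rajpal and Leimkuhler~\cite{source} factor this damping into an outer product and find that the resulting method, R-iKFAD, trains transformers about as well as Adam with half the optimiser state. The two designs modify Polyak's heavy ball~\cite{polyak} in different places:
\begin{align}
\dot x&=p/\sqrt{\zeta}, & \dot p&=-\nabla f(x)-\gamma p
&&\text{(learning-rate tensor $\zeta$)},\\
\dot x&=p, & \dot p&=-\nabla f(x)-(\gamma+\xi)\odot p
&&\text{(friction tensor $\xi$)}.
\end{align}
Under heavy damping both reduce to diagonally preconditioned gradient flow. The convergence results of~\cite{ikfad,source} do not say whether a friction tensor offers anything more, or what is lost by restricting it to rank one.

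We show that it offers acceleration. With constant scalar friction, the discrete heavy ball cannot improve on the order $\kappa$ of gradient descent over smooth strongly convex functions of condition number $\kappa$~\cite{gtd}. Suppose, however, that the parameters are redundant, so that either of two groups could fit the model alone. A lightly damped group can then carry momentum, while a heavily damped group absorbs the energy created by the discretisation. Together they achieve the order $\sqrt\kappa$ of Nesterov's method~\cite{nesterov}, with one constant step size and no look-ahead.

Our main theorem shows that this mechanism accounts for all the acceleration a globally convergent constant tensor can provide. It gives the optimal complexity, up to an absolute factor, for every linear parameterisation and every $\kappa$. Table~\ref{tab:quadrant} summarises the result. We then treat stochastic gradients, approximate redundancy and the feedback law of R-iKFAD.

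\begin{table}[h]
\centering
\caption{Order of the best halving time over constant, globally convergent tunings. The redundancy indices are defined in Section~\ref{sec:method}.}
\label{tab:quadrant}
\begin{tabular}{lcc}
\toprule
 & full tensor & rank 1, constant along rows\\
\midrule
position equation & $\kappa$ & $\kappa$\\
momentum equation & $\min\{\kappa,\sqrt\kappa/\chi_{\rm full}\}$ & $\min\{\kappa,\sqrt\kappa/\chi_{\rm row}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Methodology: Two-Level Friction}\label{sec:method}

We identify a weight matrix $X\in\R^{m\times n}$ with a vector $x\in\R^N$, where $N=mn$. Products and quotients of vectors are entrywise, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. For a set $A$ of entries, $B$ is its complement, $\Pi_A$ is the coordinate projection and $x_A=\Pi_Ax$. The letters $c,C$ denote positive absolute constants.

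\paragraph{Splitting Discretisation.}
Put $s=h^2$ and $v_k=x_k-x_{k-1}$. The BACD splitting of~\cite{source}, with time step $h$, becomes
\begin{equation}\label{eq:hb}
v_{k+1}=(1-\theta)\,v_k-s\nabla f(x_k),\qquad x_{k+1}=x_k+v_{k+1},
\end{equation}
where $\theta=1-e^{-h(\gamma+\xi)}$ if $\xi$ is constant. We allow any $\theta\in[0,1]^N$, with $\theta_j=1$ representing infinite friction. A \emph{row tensor} is constant along each row of $X$. It comes from a rank-1 friction $\xi=R\mathbf 1_n^\top$ with $\gamma=0$. We write $g_k=\nabla f(x_k)$ and $\delta_k=f(x_k)-f^*$, where $f^*=\min f$.

\paragraph{Redundancy.}
Fix $J\in\R^{r\times N}$ with $JJ^\top=I$, and let $\U$ be its row space. The class $\mathcal F(J,\kappa)$ consists of all $f(x)=\phi(Jx)$ such that $\phi$ is $1/\kappa$-strongly convex with $1$-Lipschitz gradient. After rescaling, this covers any smooth strongly convex loss of the outputs of a linear or linearised model. The case $r=N$ is the usual strongly convex class. Define
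\begin{equation}\label{eq:chi}
\begin{gathered}
\G[w]=J\operatorname{diag}(w)J^\top,\qquad \G_A=J\Pi_AJ^\top,\\
a=\lambda_{\min}(\G_A),\qquad b=\lambda_{\min}(\G_B),\qquad \chi(A)=b\sqrt a.
\end{gathered}
\end{equation}
Thus $\chi(A)>0$ means that each of $A$ and $B$ can produce every output. Let $\chi_{\rm full}$ be the maximum of $\chi(A)$ over all sets, and $\chi_{\rm row}$ the maximum over unions of rows of $X$.

A pair $(s,\theta)$ is \emph{stable} if $\delta_k\to0$ for every $f\in\mathcal F(J,\kappa)$ and every $(x_0,v_0)$. Its \emph{halving time} $T(s,\theta)$ is the least $T$ such that $\delta_k\le\delta_0/2$ for all $k\ge T$, all such $f$ and all $x_0$, when $v_0=0$. Unstable pairs have $T=\infty$.

\paragraph{Memory Complexity.}
Our tensors take one value on $A$ and another on $B$, so a row tensor costs $m$ bits and two scalars. Entries with $\theta_j=1$ need no momentum buffer. Theorems~\ref{thm:noise} and~\ref{thm:approx} therefore store only $|A|$ momentum entries.

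\section{Theoretical Results}

All proofs are given in Appendix~\ref{app}. We begin with the optimal complexity of constant friction.

\begin{theorem}[Optimal constant friction]\label{thm:main}
Let $J$ be as above and let $\kappa\ge1$.
\begin{enumerate}
\item[(i)] Suppose $\chi(A)>0$. Put $s=(b/22)^2$ and $\rho=\chi(A)/(22\sqrt\kappa)$, and take $\theta=\rho$ on $A$ and $\theta=b/22$ on $B$. Then every $f\in\mathcal F(J,\kappa)$ and every initial state satisfy
\[
\delta_k\le 6e^{-\rho k/24}\bigl(\delta_0+|v_0|^2/s\bigr).
\]
\item[(ii)] For every $s>0$ and $\theta\in[0,1]^N$, some level set $A=\{j:\theta_j<t\}$ with $t\le1$ satisfies
\[
T(s,\theta)\ge c\min\{\kappa,\sqrt\kappa/\chi(A)\}.
\]
\end{enumerate}
Consequently, up to absolute factors,
\begin{equation}\label{eq:law}
\inf_{s,\theta}T(s,\theta)\asymp\min\{\kappa,\sqrt\kappa/\chi_{\rm full}\}.
\end{equation}
The same holds for row tensors with $\chi_{\rm row}$ in place of $\chi_{\rm full}$.
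\end{theorem}

We say that a family of tunings \emph{accelerates} if its best halving time is $O(\sqrt\kappa)$ as $\kappa\to\infty$. By~\eqref{eq:law}, the only other possible order for full or row tensors is $\kappa$.

\begin{corollary}[Which constant tensors accelerate]\label{cor:which}\leavevmode
\begin{enumerate}
\item[(a)] Full tensors accelerate if and only if the columns of $J$ contain two disjoint bases of $\R^r$. If every column has squared norm at most $1/25$, then $\chi_{\rm full}\ge6^{-3/2}$.
\item[(b)] If $N<2r$, full tensors do not accelerate. If $N\ge2r$, $m$ is even and $\U$ is uniformly random, then row tensors almost surely accelerate. If moreover $2r\le(1-\eta)N$ with $\eta>0$, then $\chi_{\rm row}\ge c\eta^3$ with probability at least $1-3e^{-\eta^2N/64}$.
\item[(c)] For some $J$ on $3\times4$ weight matrices, full tensors accelerate, but every nonnegative rank-1 $\xi$, with any $\gamma\ge0$ and $h>0$, has $T\ge c\kappa$.
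\item[(d)] Let $\theta$ be scalar and replace $s$ in~\eqref{eq:hb} by any constant positive semidefinite matrix. Then $T\ge c\kappa$ for every $J$.
\end{enumerate}
\end{corollary}

A good split can often be chosen without knowing $J$. Let $\Pi_i$ project onto row $i$ of $X$. The \emph{row leverage} of a positive semidefinite matrix $Q\in\R^{N\times N}$ is $\ell(Q)=\max_i\|\Pi_iQ\Pi_i\|$.

\begin{theorem}[Random rows and stochastic gradients]\label{thm:noise}
Let $f\in\mathcal F(J,\kappa)$. Replace $g_k$ in~\eqref{eq:hb} by $\hat g_k\in\U$ such that, conditionally on the past,
\[
\E\hat g_k=g_k,\qquad \E|\hat g_k|^2\le\nu|g_k|^2+\sigma^2,\qquad \nu\ge1.
\]
Let $0<s,p\le1/(4\nu)$ and $\rho=\sqrt{sp/(2\kappa)}$. Fix a set $A$ with $\|\G_A-pI\|\le p/2$, and take $\theta=\rho$ on $A$, $\theta=1$ on $B$ and $v_0=0$. Then
\[
\E\delta_k\le9e^{-\rho k/24}\delta_0+162\,\frac{s\max\{s,p\}}{\rho}\,\sigma^2 .
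\]
If each row is put in $A$ independently with probability $p$, the condition on $A$ holds with probability at least $1-2N\exp\bigl(-p/(10\ell(J^\top J))\bigr)$.
\end{theorem}

Minibatch gradients of a linear model automatically lie in $\U$. For $p=1/(4\nu)$ and $s\le p$, the noise term equals $324\kappa\rho\sigma^2$. Tuning $s$ then gives expected error $\varepsilon\le\delta_0/2$ in
\[
O\bigl((\nu\sqrt\kappa+\kappa\sigma^2/\varepsilon)\log(\delta_0/\varepsilon)\bigr)
\]
steps. The usual bound for SGD has $\nu\kappa$ in place of $\nu\sqrt\kappa$. With exact gradients and $s=1/4$, the halving time is $O(\sqrt{\kappa/p})$. By Theorem~\ref{thm:main}(ii), this is optimal for $p\ge1/\kappa$ among stable constant tensors that keep momentum only on $A$.

Exact flat directions are not needed if the rows are redrawn. Given $0<\lambda\le1/64$, put $s=1$ and $K=\lfloor1/(8\sqrt\lambda)\rfloor$. An \emph{epoch} puts each row in $A$ independently with probability $1/12$. It then draws $k\in\{0,\dots,K-1\}$ independently, with probability proportional to $K-k$. Starting from rest, it takes $k$ steps of~\eqref{eq:hb} with $\theta=0$ on $A$ and $\theta=1$ on $B$, followed by one gradient step.

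\begin{theorem}[Approximate redundancy]\label{thm:approx}
There are absolute constants $c,C>0$ with the following property. Let $f$ be $1/\kappa$-strongly convex on $\R^N$, and suppose that a fixed matrix $0\preceq H\preceq I$ satisfies
\begin{equation}\label{eq:H}
f(x+u)\le f(x)+\ip{\nabla f(x)}{u}+\tfrac12\ip{u}{Hu}\qquad\text{for all }x,u.
\end{equation}
Let $0<\lambda\le c$, let $\varepsilon,\eta\in(0,\frac12)$, and put $M=\lceil C\lambda\kappa\log(1/(\varepsilon\eta))\rceil$. If
\[
\ell\bigl(H(H+\lambda I)^{-1}\bigr)\le c/\log(NM/\eta),
\]
then $M$ epochs reduce the error to $\varepsilon\delta_0$ with probability at least $1-\eta$. They use $O\bigl(\kappa\sqrt\lambda\log(1/(\varepsilon\eta))\bigr)$ exact gradients.
\end{theorem}

Since $H(H+\lambda I)^{-1}\preceq H/\lambda$, one may take $\lambda$ equal to $\ell(H)$ times a logarithm, or use gradient descent if this exceeds $c$. The complexity under~\eqref{eq:H} is therefore $\kappa\sqrt{\ell(H)}$ up to logarithms. For a ridge-regularised model with $H\preceq J^\top J+I/\kappa$, the leverage in the theorem is at most $\ell(J^\top J)+1/(\lambda\kappa)$. If $\ell(J^\top J)$ is at most half the permitted value, the complexity is $\sqrt\kappa$ up to logarithms.

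The tensors above are prescribed. The last result shows that kinetic feedback can generate one when the rows have very different scales.

\begin{corollary}[R-iKFAD with one dominant row]\label{cor:law}
Fix $n$, $\kappa\ge1$ and $\varepsilon\in(0,\frac12)$. Let $Jx=\sum_iw_iX_{i,\cdot}$, where $w_1^2=3/4$ and $w_i^2=1/(4(m-1))$ for $i\ge2$. Run R-iKFAD, as recalled in Appendix~\ref{app:cor}, from zero momentum and zero factors, with
\[
h=\tfrac12,\quad\alpha=1,\quad\mu=m^{-1/2},\quad0<\epsilon_{\rm stab}\le1,\quad e^{-\gamma h}=1-(32\kappa)^{-1/2}.
\]
If $m\ge m_0(n,\kappa,\varepsilon)$, then for every $f\in\mathcal F(J,\kappa)$ and every $x_0$ with $\delta_0\le1$, the error at step $\lceil136\sqrt\kappa\log(18/\varepsilon)\rceil$ is at most $\varepsilon$.
\end{corollary}

\subsection{Formal rate calculation}

Take two copies of one parameter, so that the output is $y=(x_1+x_2)/\sqrt2$, and give them frictions $1-\beta$ and $1$. Eliminating the velocities gives
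\[
y_{k+1}-y_k=\beta(y_k-y_{k-1})-\tfrac s2(2-\beta)\phi'(y_k)-\tfrac{s\beta}2\bigl(\phi'(y_k)-\phi'(y_{k-1})\bigr).
\]
The last term is the gradient correction that distinguishes Nesterov's method from Polyak's.

For general $J$, a heuristic balance explains the form of $\chi$. The fastest oscillation has frequency of order $\sqrt s$, and a non-quadratic loss can feed it energy at a relative rate of order $s$. The group $B$ removes energy at a rate of at most about $b\sqrt s$, so stability requires $\sqrt s\lesssim b$. The group $A$ moves the slowest mode at frequency $\sqrt{as/\kappa}$. The resulting rate is $b\sqrt{a/\kappa}$.

\subsection{Related Work: Heavy-Ball Acceleration and Multiple Dampings}

Lessard, Recht and Packard~\cite{lrp} exhibited a cycle for Polyak's tuning. Goujaud, Taylor and Dieuleveut~\cite{gtd} ruled out acceleration for all constant scalar tunings, and Fotopoulos et al.~\cite{oned} treat dimension one. Theorem~\ref{thm:main}(ii) reduces to this known order when $N=1$. Its sinusoidal cycles follow ideas of~\cite{gtd} and of Seiler and Carrasco~\cite{seiler}. Ma and Zhang~\cite{mazhang} exclude Nesterov's last-iterate rate on smooth convex functions for predetermined scalar schedules. Wang, Lin and Abernethy~\cite{wla} prove acceleration for wide networks with the square loss, where the dynamics are close to linear.

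Combining dampings is an established idea. Aggregated momentum~\cite{aggmo} and quasi-hyperbolic momentum~\cite{qhm} recover Nesterov's method by applying several dampings to the \emph{same} parameter. Here each parameter has one damping, and the model combines them through matrix weights that the algorithm does not control. To our knowledge, the resulting acceleration and the characterisation~\eqref{eq:law} are new.

FRUGAL~\cite{frugal} also keeps optimiser state on only part of the parameters, with guarantees of SGD type. The order $\nu\sqrt\kappa$ was obtained for a Nesterov-type scheme in~\cite{vaswani}. Theorem~\ref{thm:approx} uses ridge leverage scores~\cite{alaoui} and, as in Hamiltonian descent~\cite{fu}, undamped runs of random length.

\section{Conclusion}

On redundant linear parameterisations, a friction tensor turns the heavy ball into an accelerated method, which no constant learning-rate tensor can do. We determined the optimal complexity of globally convergent constant tensors. Rank one attains the generic threshold when the number of rows is even, although it can lose all acceleration on special parameterisations. Our lower bounds do not cover state-dependent friction, or tunings required to converge only from rest. We report no experiments. Whether kinetic feedback finds accelerating tensors beyond the family of Corollary~\ref{cor:law}, in particular in trained transformers, remains open.

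\begin{thebibliography}{99}\small
\bibitem{alaoui} A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{oned} K. Fotopoulos, M. Helcig, K. Deck and J. Alsbach. Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104, 2026.
\bibitem{fu} Q. Fu and A. Wibisono. Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time. arXiv preprint, 2025.
\bibitem{gtd} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. \emph{Math. Program.}, 2025.
\bibitem{ikfad} A. Karoni, R. Rajpal, B. Leimkuhler and G. Stoltz. Adaptive momentum and nonlinear damping for neural network training. arXiv:2602.00334, 2026.
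\bibitem{adam} D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.
\bibitem{lrp} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{aggmo} J. Lucas, S. Sun, R. Zemel and R. Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.
\bibitem{qhm} J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. ICLR, 2019.
\bibitem{mazhang} J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
\bibitem{mss} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
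\bibitem{polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem{source} R. Rajpal and B. Leimkuhler. Low-rank friction for memory-efficient transformer pretraining. arXiv:2609.30342, 2026.
\bibitem{seiler} P. Seiler and J. Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. \emph{IEEE Control Syst. Lett.} 5, 2021.
\bibitem{adafactor} N. Shazeer and M. Stern. Adafactor: adaptive learning rates with sublinear memory cost. ICML, 2018.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vaswani} S. Vaswani, F. Bach and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
\bibitem{wla} J.-K. Wang, C.-H. Lin and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network. ICML, 2021.
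\bibitem{frugal} P. Zmushko, A. Beznosikov, M. Tak\'a\v c and S. Horv\'ath. FRUGAL: memory-efficient optimization by reducing state overhead for scalable training. arXiv preprint, 2024.
\end{thebibliography}

\appendix
\section{Convergence Analysis}\label{app}

We use the following standard inequalities for convex $f$ with $1$-Lipschitz gradient~\cite{nesterov}:
\begin{gather}
f(x)-f(x')\le\ip{\nabla f(x)}{x-x'}-\tfrac12|\nabla f(x)-\nabla f(x')|^2,\label{eq:interp}\\
|\nabla f(x)|^2\le2(f(x)-f^*),\qquad f(x')-f^*\le2(f(x)-f^*)+|x-x'|^2.\label{eq:near}
\end{gather}
Throughout, $x^*$ is a minimiser and $\beta=1-\theta$.

\subsection{Accelerated convergence}

The first lemma converts dissipation of kinetic energy into decay of the objective.

\begin{lemma}[Virial estimate]\label{lem:virial}
Let $f\in\mathcal F(J,\kappa)$, and suppose $\theta\ge\rho>0$ and $\G[s/\theta]\succeq\kappa\rho I$. Run~\eqref{eq:hb} with arbitrary vectors $\hat g_k\in\U$ in place of the gradients. There is a function $V_k$ of $(x_k,v_k)$ such that
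\[
V_{k+1}-V_k\le\rho\bigl(|v_{k+1}|^2-s\ip{\hat g_k}{x_k-x^*}\bigr),
\qquad-\tfrac12|\beta v_k|^2\le V_k\le2s\delta_k+\tfrac12|\beta v_k|^2 .
\]
\end{lemma}

\begin{proof}
Put $u_k=\beta v_k$, $W=\G[1/\theta]$, $z_k=J(x_k-x^*+u_k/\theta)$ and
\[
V_k=\frac\rho2\Bigl(\ip{z_k}{W^{-1}z_k}-\sum_j\frac{u_{k,j}^2}{\theta_j}\Bigr).
\]
Since $\hat g_k=J^\top J\hat g_k$, we have $z_{k+1}-z_k=-sWJ\hat g_k$. Using $v_{k+1}=u_k-s\hat g_k$, the increment of $\frac12\ip{z_k}{W^{-1}z_k}$ is
\[
-s\ip{\hat g_k}{x_k-x^*}+\sum_j\frac{v_{k+1,j}^2-u_{k,j}^2}{2\theta_j}.
\]
The first claim follows because $(1-\beta_j^2)/(2\theta_j)\le1$. The lower bound on $V_k$ follows from $\theta\ge\rho$. The matrix $W^{-1/2}J\operatorname{diag}(\theta)^{-1/2}$ has orthonormal rows, so
\[
\frac\rho2\ip{z_k}{W^{-1}z_k}\le\frac s\kappa|J(x_k-x^*)|^2+\rho\sum_j\frac{u_{k,j}^2}{\theta_j}.
\]
Strong convexity of $\phi$ now gives the upper bound.
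\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $\epsilon=1/22$ and $x_{-1}=x_0-v_0$. Then $\rho\le\theta\le\epsilon$, with $\theta=\sqrt s=\epsilon b$ on $B$. Define
\[
E_k=s\delta_{k-1}+\tfrac12|v_k|^2,\qquad D_k=\sum_j\theta_jv_{k,j}^2 .
\]
Expanding $|v_{k+1}|^2$ and using~\eqref{eq:interp} gives
\begin{equation}\label{eq:energy}
E_{k+1}-E_k\le-(1-\epsilon)D_k+s^2|g_k|^2-\tfrac s2|g_k-g_{k-1}|^2 .
\end{equation}

We cancel the positive term using the group $B$. Let $L=\G_B^{-1}J\Pi_B$. Then $Lg_k=Jg_k$, $|Jg_k|=|g_k|$ and $|Lv|^2\le|v_B|^2/b$. In particular,
\[
|L(\theta v_k)|^2=s|Lv_k|^2\le\epsilon D_k .
\]
The cross term $S_k=s\ip{Jg_{k-1}}{Lv_k}$ therefore satisfies
\begin{align*}
S_{k+1}-S_k&=s\ip{J(g_k-g_{k-1})}{Lv_k}-s\ip{Jg_k}{L(\theta v_k)}-s^2|g_k|^2\\
&\le\tfrac s8|g_k-g_{k-1}|^2+\tfrac52\epsilon D_k-\tfrac12s^2|g_k|^2 .
\end{align*}
With~\eqref{eq:energy}, this shows that $E_k+4S_k$ decreases by at least $D_k/2+s^2|g_k|^2$ at each step. Also $|S_k|\le\epsilon\sqrt{2s\delta_{k-1}}\,|v_k|\le\epsilon E_k$.

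Lemma~\ref{lem:virial} applies, since $\G[s/\theta]\succeq(sa/\rho)I=\kappa\rho I$. Set $\mathcal L_k=E_k+4S_k+V_k/8$. By~\eqref{eq:near}, $E_k\le2s\delta_k+|v_k|^2$, and hence
\[
E_k/2\le\mathcal L_k\le3(s\delta_k+|v_k|^2).
\]
Convexity, $D_k\ge\rho|v_k|^2$ and $|v_{k+1}|^2\le2|v_k|^2+2s^2|g_k|^2$ give
\[
\mathcal L_{k+1}-\mathcal L_k\le-\tfrac\rho8(s\delta_k+|v_k|^2)\le-\tfrac\rho{24}\mathcal L_k .
\]
The claim follows from $s\delta_k\le2\mathcal L_{k+1}$.
\end{proof}

\subsection{The lower bound}

The proof uses two estimates. A quadratic objective shows that fast convergence needs low friction in every output direction. A periodic orbit shows that stability needs high friction in every output direction.

\begin{lemma}[Fast convergence requires inertia]\label{lem:inertia}
Let $\kappa\ge4$, $T=T(s,\theta)<\infty$ and $\rho=1/(T+1)$. Then $s\le4$ and $\G[s/(\theta+\rho)]\succeq(\kappa\rho/72)I$.
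\end{lemma}

\begin{proof}
Take $\phi(y)=\lambda|y|^2/2$, and put $y_k=Jx_k$ and $\bar v_k=(v_k+v_{k+1})/2$. Pairing~\eqref{eq:hb} with $2\bar v_k$ shows that
\[
\mathcal E_k=\sum_j(1-\theta_j/2)v_{k,j}^2+s\lambda\ip{y_k}{y_{k-1}}
\quad\text{satisfies}\quad
\mathcal E_{k+1}-\mathcal E_k=-2\sum_j\theta_j\bar v_{k,j}^2 .
\]
If $s>4$, take $\lambda=1$ and $v_0=2J^\top y_0\ne0$. Then $s\ip{y_k}{y_{k-1}}\le\mathcal E_0<0$ for all $k$, contradicting stability.

Now take $\lambda=1/\kappa$, $v_0=0$ and $y_0=e$, a unit vector. Then $\mathcal E_0=s/\kappa\le1$. Since $\ip{y_k}{y_{k-1}}\ge-|v_k|^2/4$, we have $\mathcal E_k\ge|v_k|^2/4$. Therefore
\[
\sum_{k=0}^T\sum_j(\theta_j+\rho)\bar v_{k,j}^2\le\frac{9s}{2\kappa}.
\]
Moreover, $\sum_{k=0}^TJ\bar v_k=(y_T+y_{T+1})/2-e$ and $|y_T|,|y_{T+1}|\le2^{-1/2}<3/4$. Pairing with $e$ and applying Cauchy--Schwarz gives
\[
\frac1{16}\le(T+1)\,\ip{e}{\G[1/(\theta+\rho)]e}\,\frac{9s}{2\kappa}.\qedhere
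\]
\end{proof}

\begin{lemma}[Stability requires absorption]\label{lem:cycle}
Put $c_0=1/4000$. If $\kappa$ exceeds an absolute constant, $1/(72\kappa)\le s\le4$ and $(s,\theta)$ is stable, then $\G[\theta/(\theta^2+s)]\succeq c_0I$.
\end{lemma}

\begin{proof}
Suppose $\ip{e}{\G[\theta/(\theta^2+s)]e}<c_0$ for a unit vector $e$. We construct a periodic orbit.

\smallskip\emph{Response to a sinusoidal gradient.}
Put $M=\lceil8\pi/\sqrt s\,\rceil$, $\omega=2\pi/M$, $z=e^{\mathrm i\omega}$ and $q=|z-1|^2$. Then $\omega\le1/2$ and $s/20\le q\le s/16$. In particular $\omega\ge c\kappa^{-1/2}$. Define
\[
t_j=\frac{-sz}{(z-1)(z-\beta_j)}=\frac sq\Bigl(1-\frac{\theta_j}{z-\beta_j}\Bigr),\qquad\mathsf T=\G[t].
\]
We have
\[
|z-\beta_j|^2=\theta_j^2+\beta_jq\ge(\theta_j^2+q)/2\ge(\theta_j^2+s)/40 .
\]
It follows that $|t_j|\le30$, $\operatorname{Im}t_j\ge0$ and
\[
\operatorname{Re}(e^\top\mathsf Te)\ge16(1-40c_0),\qquad\operatorname{Im}(e^\top\mathsf Te)\le800c_0\omega .
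\]
Let $u=(I-\mathsf T/\kappa)^{-1}e$ and $\tau=e^\top\mathsf Tu$. For $\kappa\ge60$ we have $|u-e|\le60/\kappa$, so $\operatorname{Re}\tau\ge8$ for large $\kappa$. Since $\tau=u^*\mathsf Tu-|\mathsf Tu|^2/\kappa$, for large $\kappa$ we also have
\[
0\le\operatorname{Im}\tau=\sum_j\operatorname{Im}(t_j)\,|(J^\top u)_j|^2\le1600c_0\omega+60(60/\kappa)^2\le\omega .
\]
Thus $\tau=|\tau|e^{\mathrm i\vartheta}$ with $|\tau|\ge8$ and $0\le\vartheta\le\omega/8$.

\smallskip\emph{A convex loss producing this gradient.}
Put $\mathsf a_k=|\tau|\cos(\omega k+\omega/4+\vartheta)$ and $\mathsf b_k=\cos(\omega k+\omega/4)$. For $k\not\equiv l\pmod M$, let $\varphi=\omega(k+l)/2+\omega/4$. This angle is at distance at least $\omega/4$ from $\pi\mathbb Z$, so $|\cot\varphi|\le4/\omega$ and
\[
\frac{\mathsf a_k-\mathsf a_l}{\mathsf b_k-\mathsf b_l}=|\tau|\frac{\sin(\varphi+\vartheta)}{\sin\varphi}\ge8\bigl(\cos\vartheta-\tfrac12\bigr)\ge2 .
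\]
Let $\psi'$ be the piecewise linear interpolant of the points $(\mathsf a_k,\mathsf b_k)$, extended by constants. It is nondecreasing and $\frac12$-Lipschitz. Hence
\[
\phi(y)=\psi(\ip ey)+|y|^2/(2\kappa)
\]
defines a member of $\mathcal F(J,\kappa)$.

Define $x_{k,j}=\operatorname{Re}\bigl(t_j(J^\top u)_j\,e^{\mathrm i\omega(k+1/4)}\bigr)$. Then $\ip e{Jx_k}=\mathsf a_k$. Since $e+\mathsf Tu/\kappa=u$, we obtain $\nabla\phi(Jx_k)=\operatorname{Re}(u\,e^{\mathrm i\omega(k+1/4)})$. By the definition of $t_j$,
\[
x_{k+1}-(1+\beta)x_k+\beta x_{k-1}=-s\nabla f(x_k),
\]
which is~\eqref{eq:hb}. The sequence $Jx_k$ is periodic and nonconstant, contradicting stability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and of~\eqref{eq:law}]
Always $T\ge1$. If $\kappa$ is at most an absolute constant, or if $T+1\ge\kappa$, the claim holds with $A$ empty. Otherwise $\rho=1/(T+1)>1/\kappa$. Lemma~\ref{lem:inertia} gives $s\ge\kappa\rho^2/72\ge1/(72\kappa)$, so Lemma~\ref{lem:cycle} applies.

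Let $A=\{j:\theta_j<c_0s/2\}$. The weight $\theta/(\theta^2+s)$ is at most $c_0/2$ on $A$ and at most $1/(2\sqrt s)$ on $B$. Lemma~\ref{lem:cycle} thus gives $b\ge c_0\sqrt s$. The weight $s/(\theta+\rho)$ is at most $s/\rho$ on $A$ and at most $2/c_0$ on $B$. Testing Lemma~\ref{lem:inertia} on a lowest eigenvector of $\G_A$ gives
\[
\frac{\kappa\rho}{72}\le\frac{sa}\rho+\frac2{c_0}\le\frac{\chi(A)^2}{c_0^2\rho}+\frac2{c_0}.
\]
Hence $\rho\le C\max\{1/\kappa,\chi(A)/\sqrt\kappa\}$, which proves (ii).

Gradient descent, with $s=1$ and $\theta=1$, has halving time $O(\kappa)$. Together with (i) and (ii) this proves~\eqref{eq:law}. The statement for row tensors follows because their level sets are unions of rows.
\end{proof}

\subsection{Random rows and stochastic gradients}

\begin{lemma}[Sampling rows]\label{lem:mask}
Let $0\preceq Q\preceq I$, and put each row in $A$ independently with probability $p$. With probability at least $1-2Ne^{-p/(10\ell(Q))}$,
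\[
\|Q^{1/2}(\Pi_A-pI)Q^{1/2}\|\le p/2 .
\]
\end{lemma}

\begin{proof}
The matrix Bernstein inequality~\cite{tropp} states that independent centred symmetric $N\times N$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\E Y_i^2\|\le\varsigma$ satisfy
\[
\Pr\Bigl(\Bigl\|\sum_iY_i\Bigr\|\ge t\Bigr)\le2N\exp\Bigl(-\frac{t^2}{2\varsigma+2Rt/3}\Bigr).
\]
Apply it to $Y_i=(\mathbf 1_{\{\text{row }i\subset A\}}-p)Q^{1/2}\Pi_iQ^{1/2}$, with $R=\ell(Q)$, $\varsigma=p\ell(Q)$ and $t=p/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The probability bound is Lemma~\ref{lem:mask} with $Q=J^\top J$. Fix an admissible $A$, and put $w_k=\Pi_Av_k$ and
\[
E_k=s\bigl(f(x_k-w_k)-f^*\bigr)+\tfrac12|w_k|^2 .
\]
We have $x_{k+1}-w_{k+1}=x_k-s\hat g_{k,B}$ and $|\hat g_{k,A}|^2\le\frac{3p}2|\hat g_k|^2$. Convexity gives $f(x_k)-\ip{g_k}{w_k}\le f(x_k-w_k)$. Writing $\E_k$ for conditional expectation, smoothness therefore gives
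\[
\E_kE_{k+1}-E_k\le-\tfrac\rho2|w_k|^2-s^2|g_{k,B}|^2+s^2\bigl(\tfrac s2+\tfrac{3p}2\bigr)\E_k|\hat g_k|^2 .
\]
Lemma~\ref{lem:virial} applies because $sp/(2\rho)=\kappa\rho$. For $\mathcal L_k=E_k+V_k/8$, equation~\eqref{eq:near} gives
\[
s\delta_k/3\le\mathcal L_k\le3(s\delta_k+|w_k|^2).
\]
Let $t=\max\{s,p\}\ge\rho$. Using $|v_{k+1}|^2\le2|w_k|^2+2s^2|\hat g_k|^2$, we obtain
\[
\E_k\mathcal L_{k+1}-\mathcal L_k\le-\tfrac\rho8(s\delta_k+|w_k|^2)-s^2|g_{k,B}|^2+\tfrac94ts^2(\nu|g_k|^2+\sigma^2).
\]
Now $|g_{k,B}|^2\ge\frac58|g_k|^2$, while $\frac94t\nu\le\frac9{16}$. Hence $\E_k\mathcal L_{k+1}\le(1-\rho/24)\mathcal L_k+\frac94ts^2\sigma^2$. Iterating proves the theorem.
\end{proof}

\subsection{Approximate redundancy}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $p=1/12$, $H_\lambda=H+\lambda I$, $Q=HH_\lambda^{-1}$ and $\ell=\ell(Q)$. Strong convexity forces $H\succeq I/\kappa$. Thus $\ell\ge1/(1+\lambda\kappa)$, and $\lambda\kappa\ge1$ when $c$ is small.

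Consider one epoch from $x_0$, and let $\mathcal G$ be the event in Lemma~\ref{lem:mask}. For small $c$ we have $\Pr(\mathcal G^c)\le\eta/(2M)$, and $\Pr(\mathcal G^c)$, $\ell$ and $\lambda$ are all below any prescribed absolute constant. Define
\[
\Gamma=f(x_0)-\min_u\bigl\{f(x_0+u)+\tfrac\lambda2|u|^2\bigr\},
\]
and let $\Delta$ attain the minimum. Then $\nabla f(x_0+\Delta)=-\lambda\Delta$ and $\lambda|\Delta|^2\le2\Gamma$. Taking $u=(x^*-x_0)/(1+\lambda\kappa)$ and using strong convexity gives $\Gamma\ge\delta_0/(1+\lambda\kappa)$.

Continue the trajectory for all $K$ steps, and put $w_k=\Pi_Av_k$. If the epoch stops at $k$, then after its final gradient step $f$ has decreased by at least
\[
d_k=f(x_0)-f(x_k)+\tfrac12|g_k|^2 .
\]
Let $\bar d$ be the average of $d_k$ with weights $K-k$. We show that $\E[\mathbf 1_{\mathcal G}\bar d]$ is at least a constant times $\Gamma$.

\smallskip\emph{Energy estimate.}
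On $\mathcal G$, every vector $g$ satisfies
\[
|g_A|^2\le2|\Pi_AQg|^2+2|(I-Q)g|^2\le\tfrac14|g|^2+2\lambda\ip g{H_\lambda^{-1}g}.
\]
Put $\mathcal H=2\lambda\sum_{k<K}\ip{g_k}{H_\lambda^{-1}g_k}$. Since $x_k-w_k=x_{k-1}-g_{k-1,B}$, convexity and smoothness give
\[
f(x_k)\le f(x_{k-1})-\tfrac12|g_{k-1,B}|^2+\ip{g_k}{w_k}.
\]
Also $w_{k+1}=w_k-g_{k,A}$ and $w_0=0$. Summing, for $k<K$,
\[
f(x_k)-f(x_0)-\tfrac12|g_{k,B}|^2+\tfrac12|w_{k+1}|^2\le\sum_{l\le k}\bigl(|g_{l,A}|^2-\tfrac12|g_l|^2\bigr)\le\mathcal H-\tfrac14|g_k|^2 .
\]
In particular,
\begin{equation}\label{eq:epoch}
f(x_k)-f(x_0)\le\mathcal H+\tfrac14|g_k|^2,\qquad|v_{k+1}|^2\le4(d_k+\mathcal H).
\end{equation}

\smallskip\emph{The error $\mathcal H$ is small.}
Let $\Omega=\Gamma+\lambda\max_{k<K}|x_k-x_0|^2$ and $F_k=f(x_k)-f(x_0)+\Omega$. By the definition of $\Gamma$, we have $f(x_k+u)+\lambda|u|^2\ge f(x_0)-\Omega$ for all $u$. Applying~\eqref{eq:H} and minimising over $u$ gives $\ip{g_k}{H_{2\lambda}^{-1}g_k}\le2F_k$. Hence
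\[
|g_k|^2\le3F_k,\qquad\ip{g_k}{H_\lambda^{-1}g_k}\le4F_k .
\]
By~\eqref{eq:epoch}, $F_k\le4(\Omega+\mathcal H)$, so $\mathcal H\le32\lambda K(\Omega+\mathcal H)$. Since $\lambda K\le\lambda K^2\le1/64$, we obtain $\mathcal H\le64\lambda K\Omega\le\Omega$. It follows that $d_k\le\Omega+F_k/2\le5\Omega$ and $|v_{k+1}|^2\le24\Omega$. Thus $\Omega\le\Gamma+24\lambda K^2\Omega$, which gives $\Omega\le2\Gamma$ and
\begin{equation}\label{eq:heat}
\mathcal H\le16\sqrt\lambda\,\Gamma .
\end{equation}

\smallskip\emph{Progress against a displacement supported on $A$.}
Let $u=u_A$ and $y=x_0+u$. Put $r_k=\frac12|(x_k-y)_A|^2$ and $r_k'=\frac12|(x_k-y)_B|^2$, so that $r_{-1}=r_0=|u|^2/2$ and $r'_0=0$. Then
\begin{align*}
r_{k+1}-2r_k+r_{k-1}&=-\ip{g_{k,A}}{x_k-y}+\tfrac12(|w_{k+1}|^2+|w_k|^2),\\
r'_{k+1}-r'_k&=-\ip{g_{k,B}}{x_k-y}+\tfrac12|g_{k,B}|^2 .
\end{align*}
Summed with weights $K-k$, the left sides give $r_K-r_0$ and $\sum_{k=1}^Kr'_k$. Therefore
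\[
\sum_{k<K}(K-k)\ip{g_k}{x_k-y}\le\tfrac12|u|^2+\sum_{k<K}(K-k)|v_{k+1}|^2 .
\]
By convexity, $\ip{g_k}{x_k-y}\ge f(x_0)-f(y)-d_k$. With~\eqref{eq:epoch} and $K\ge1/(16\sqrt\lambda)$, this gives, on $\mathcal G$,
\begin{equation}\label{eq:progress}
5\bar d\ge f(x_0)-f(x_0+u)-256\lambda|u|^2-4\mathcal H .
\end{equation}

\smallskip\emph{Moving the proximal step onto $A$.}
Let $e=(\Pi_A/p-I)\Delta$. Independence of the rows gives $\E e=0$ and $\E|Q^{1/2}e|^2\le\ell|\Delta|^2/p$. On $\mathcal G$, the matrix $W=Q^{1/2}\Pi_AQ^{1/2}+p(I-Q)$ satisfies $W\succeq pI/2$. There we set
\[
z=W^{-1}Q^{1/2}e,\qquad\Delta'=\Pi_A\bigl(\Delta/p-Q^{1/2}z\bigr).
\]
Then $\E[\mathbf 1_{\mathcal G}|z|^2]\le C\ell|\Delta|^2$ and $\E[\mathbf 1_{\mathcal G}|\Delta'|^2]\le C|\Delta|^2$. Moreover $Q^{1/2}(\Delta'-\Delta)=p(I-Q)z$. Since $H=Q^{1/2}H_\lambda Q^{1/2}$ and $I-Q=\lambda H_\lambda^{-1}$, we obtain $\ip{\Delta'-\Delta}{H(\Delta'-\Delta)}\le\lambda|z|^2$. Applying~\eqref{eq:H} at $x_0+\Delta$ gives
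\[
f(x_0)-f(x_0+\Delta')\ge\Gamma+\lambda\ip\Delta e-\lambda|\Delta||z|-\tfrac\lambda2|z|^2 .
\]
Because $\E e=0$, we have $|\E[\mathbf 1_{\mathcal G}\ip\Delta e]|\le\Pr(\mathcal G^c)|\Delta|^2/p$. Hence
\[
\E\bigl[\mathbf 1_{\mathcal G}(f(x_0)-f(x_0+\Delta'))\bigr]\ge\bigl(1-C\Pr(\mathcal G^c)-C\sqrt\ell\bigr)\Gamma\ge\Gamma/2 .
\]

\smallskip\emph{Iteration over epochs.}
Use $u=t\Delta'$ in~\eqref{eq:progress}, where $t\in(0,1)$. Convexity and~\eqref{eq:heat} give
\[
5\,\E[\mathbf 1_{\mathcal G}\bar d]\ge(t/2-Ct^2-64\sqrt\lambda)\Gamma .
\]
Choose first $t$ and then the bound on $\lambda$ as small absolute constants. The error $\delta'$ after the epoch then satisfies $\E[\mathbf 1_{\mathcal G}\delta']\le(1-c_1/(\lambda\kappa))\delta_0$, with $c_1>0$ absolute. Iterate this over the $M$ independent epochs. By Markov's inequality, the probability that $\mathcal G$ holds in all of them and the final error exceeds $\varepsilon\delta_0$ is at most $\eta/2$. The probability that $\mathcal G$ ever fails is also at most $\eta/2$. Each epoch uses at most $K$ gradients, and $\lambda\kappa\ge1$ gives the stated total.
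\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:which}]
(a) The matrix $\G_A$ is positive definite exactly when the columns indexed by $A$ span $\R^r$, so the criterion follows from~\eqref{eq:law}. Marcus, Spielman and Srivastava~\cite{mss} prove that if $\sum_ju_ju_j^\top=I$ and $|u_j|^2\le\delta$, then the indices split into two parts whose sums have norm at most $(2^{-1/2}+\sqrt\delta)^2$. For $\delta=1/25$ this is less than $5/6$, so $a,b\ge1/6$.

(b) Two disjoint bases require $N\ge2r$. Represent a uniformly random $\U$ as the range of a standard Gaussian $N\times r$ matrix $Z$, and let $A$ consist of half the rows of $X$. If $Z_A$ is the corresponding $(N/2)\times r$ submatrix, then $a\ge\sigma_{\min}(Z_A)^2/\sigma_{\max}(Z)^2$, and likewise for $b$. Both are almost surely positive when $N\ge2r$. For a standard Gaussian $d\times r$ matrix with $d\ge r$, each of the bounds $\sigma_{\min}\ge\sqrt d-\sqrt r-t$ and $\sigma_{\max}\le\sqrt d+\sqrt r+t$ fails with probability at most $e^{-t^2/2}$~\cite{ds}. Taking $t=(\eta/4)\sqrt{N/2}$ gives $a,b\ge\eta^2/128$.

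(c) Pair the entries of row $i$ according to the $i$th of the three perfect matchings of $\{1,2,3,4\}$. Let $\U$ be spanned by the indicators of these six pairs. Then $\chi(A)>0$ exactly when $A$ contains one entry of each pair. A level set of a nonnegative rank-1 tensor meets the rows in nested sets of columns. If each set has two elements, they all coincide, and this set is a pair in one of the matchings. Every such level set therefore has $\chi(A)=0$, and Theorem~\ref{thm:main}(ii) applies.

(d) Let $S$ be the preconditioner and let $e$ be a unit eigenvector of $JSJ^\top$. Take $\phi(y)=\phi_1(\ip ey)+\frac12|y-\ip eye|^2$, with $Jx_0$ and $Jv_0$ parallel to $e$. Then $\ip e{Jx_k}$ follows~\eqref{eq:hb} for $\phi_1$ with $N=r=1$, and the eigenvalue is its step size. A zero eigenvalue prevents convergence. Otherwise Theorem~\ref{thm:main}(ii) applies with $\chi_{\rm full}=0$.
\end{proof}

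In our notation, R-iKFAD~\cite{source} is~\eqref{eq:hb} with $1-\theta=\exp\bigl(-h\gamma-\frac h2(\tilde\xi_{k-1}+\tilde\xi_k)\bigr)$ at step $k\ge1$, where
\[
\tilde\xi_k=\frac{R_kC_k^\top}{\mathbf 1^\top R_k+\epsilon_{\rm stab}},\qquad
R_k=e^{-\alpha h}R_{k-1}+\frac{1-e^{-\alpha h}}{\alpha\mu}[U_k]^2\mathbf 1,\qquad
U_k=\frac{e^{-h\tilde\xi_{k-1}/2}\,v_k}h .
\]
The square is entrywise, and $C_k$ is updated in the same way from column sums.

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Let $K$ be the stated number of steps. Implied constants below depend only on $K$ and $n$. Friction does not increase any entry of the velocity in absolute value. Thus $|v_{k+1}|\le|v_k|+|g_k|$ and $|g_{k+1}|\le|g_k|+|v_{k+1}|$. Since $|g_0|\le\sqrt2$, all gradients and velocities are $O(1)$ for $k\le K$.

For $i\ge2$, row $i$ of each gradient, and hence of each velocity, has norm $O(m^{-1/2})$. Since $\mathbf 1^\top C_k=\mathbf 1^\top R_k$,
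\[
\tilde\xi_{k,ij}\le R_{k,i}=O\bigl(1/(m\mu)\bigr)=O(\mu).
\]
In the first row, both $R_{k,1}$ and $C_{k,j}$ are at least $cU_{k,1j}^2/\mu$, while the denominator is $O(1/\mu)$. Hence $\tilde\xi_{k,1j}\ge c_KU_{k,1j}^4/\mu$ for some $c_K>0$ depending only on $K$. The velocity retained in this entry has magnitude at most
\[
h|U_{k,1j}|\exp\bigl(-hc_KU_{k,1j}^4/(2\mu)\bigr)=O(\mu^{1/4}).
\]

Each step therefore differs by $O(\mu^{1/4})$ from a step with the constant tensor that equals $\rho=(32\kappa)^{-1/2}$ on rows $2,\dots,m$ and $1$ on the first row. That iteration is Lipschitz in $(x,v)$, so the two trajectories, and their objective values, differ by $O(\mu^{1/4})$ at step $K$. For $A$ consisting of rows $2,\dots,m$ we have $\G_A=I/4$. Theorem~\ref{thm:noise}, with $s=p=1/4$, $\nu=1$ and $\sigma=0$, bounds the error of the constant tensor by $9e^{-\rho K/24}\le\varepsilon/2$. Taking $m$ large completes the proof.
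\end{proof}

\end{document}
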